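\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed,tikz}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=\textnormal{(\roman*)},leftmargin=2.2em}
\setlist{nosep,topsep=0.2em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\eps}{\varepsilon}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\dist}{d^P_{\vc}(\vs)}

\title{Short circuit walks with small or perturbed coefficients}
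\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circuit augmentation scheme solves a linear program by following a \emph{monotone circuit walk}: it repeatedly moves as far as possible along an improving direction from a finite set determined by the constraint matrix. Black, N\"obel, and Steiner proved that shortest such walks are NP-hard to find, and even to approximate, on polygons. Their polygons encode a subset sum instance in exponentially large, finely tuned coefficients. We ask whether the hardness survives when the coefficients are small integers, or when they are randomly perturbed.

In both cases the complexity drops to quasi-polynomial, and under standard hypotheses it drops no further. In fixed dimension, for $N$ inequalities with integer coefficients bounded by $N$, a shortest walk can be found in time $N^{O(\log N)}$ and an $O(\log N)$-approximation in polynomial time. We show that, under the exponential time hypothesis, both the exponent and the approximation ratio are optimal up to a factor $O(\log\log N)$, already for polygons. We prove nearly the same for polygons with inverse-polynomial Gaussian noise, assuming the worst-case exponential hardness of lattice problems. In particular, the problem has neither a pseudo-polynomial nor a smoothed polynomial algorithm.
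\end{abstract}

\section{Introduction}

Circuit augmentation schemes solve a linear program $\max\{\vc^\top\vx\colon A\vx\le\vb\}$ by a sequence of improving steps. Each step follows a \emph{circuit} of $A$ and continues for as long as the point stays feasible. The circuits include all edge directions, so the paths of the simplex method are a special case, but a circuit step may also cross the interior. The resulting sequence of points is called a \emph{monotone circuit walk}. The length of a shortest such walk to an optimum measures what the best conceivable pivot rule could achieve.

Short walks always exist. Weakly polynomial bounds follow from the geometric convergence of greedy augmentation \cite{DHL15,DKS22}, and Natura \cite{Nat26} recently proved a strongly polynomial bound. Finding a shortest walk is a different matter. De Loera, Kafer, and Sanit\`a \cite{DKS22} showed that it is NP-hard to approximate its length within a factor smaller than two, and Cardinal and Steiner \cite{CS25} extended this to every constant factor. Both results need unbounded dimension. Black, N\"obel, and Steiner \cite{BNS25} then showed that the following problem is NP-hard already for $d=2$, and that on polygons with $m$ edges even an $m^{1-\delta}$-approximation is NP-hard for every $\delta>0$.

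\begin{mdframed}
\textsc{Monotone Circuit Distance}

\noindent\textbf{Input:} A rational system $A\vx\le\vb$ of $m$ inequalities that defines a polytope $P\subseteq\mathbb{R}^d$, a vertex $\vs$, a cost vector $\vc$, and an integer $k$.

\noindent\textbf{Decision:} Can a $\vc$-maximal point of $P$ be reached from $\vs$ by a monotone circuit walk with at most $k$ steps?
\end{mdframed}

The reduction in \cite{BNS25} starts from subset sum. So does, in the form of the partition problem, the later hardness proof of Black and Steiner \cite{BS26} for edge paths on simple polytopes. Hardness of this origin is often fragile. Subset sum and knapsack are solved by dynamic programming when the numbers are small. Moreover, Beier and V\"ocking \cite{BV06} showed that, for linear binary optimization problems, such a pseudo-polynomial algorithm yields polynomial complexity under random perturbations. Perturbations are especially relevant in linear programming, where the smoothed analysis of Spielman and Teng \cite{ST04} is the standard explanation for why worst-case examples are not seen in practice; see also \cite{HLZ25}. This leads to the following question, which does not seem to have been studied. \emph{In fixed dimension, can shortest monotone circuit walks be found efficiently if the coefficients are small, or if they are noisy?}

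\subsection*{Our results.}

A \emph{$\rho$-approximation} is a monotone circuit walk from $\vs$ to an optimum that is at most $\rho$ times as long as a shortest one. Logarithms are binary unless written as $\ln$.

\paragraph*{Small coefficients.}
If $A$ and $\vb$ are integral, the \emph{size} $N$ of the instance is the maximum of $m$ and the absolute values of their entries. Our first result rules out pseudo-polynomial algorithms under the exponential time hypothesis (ETH).

\begin{theorem}\label{thm:small}
Assume ETH. Then the following hold for integral instances of size $N$ with $d=2$ and $\vc=(0,-1)^\top$.
\begin{enumerate}
\item No algorithm finds an $o(\log N/\log\log N)$-approximation in time $N^{O(1)}$.
\item For fixed $a\in[0,1)$, no algorithm finds an $O(\log^a N)$-approximation in time $N^{o(\log^{1-a}N/\log\log N)}$.
\end{enumerate}
\end{theorem}

\paragraph*{Perturbed coefficients.}
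A \emph{$\sigma$-smoothed instance} is generated as follows. An adversary chooses a real matrix $(\bar A,\bar{\vb})$ with $m$ rows of Euclidean norm at most one, a cost vector, and $d$ row indices. Independent Gaussian noise of standard deviation $\sigma$ is added to each entry of the matrix, and the results are rounded to multiples of $2^{-m}$. The walk starts at the point where the $d$ chosen rows are tight. An algorithm has to succeed with probability at least $1/2$ for every choice of the adversary. Outcomes in which $P$ is not a polytope, or the starting point is not a vertex, count as successes.

Our lower bound in this model rests on a worst-case assumption. The shortest independent vectors problem (SIVP) asks for $\nu$ linearly independent vectors of a given $\nu$-dimensional lattice, the longest of which is as short as possible. The \emph{lattice hypothesis} is that, for some $\delta>0$, no classical randomized algorithm approximates SIVP within a factor $\nu^6$ in time $2^{\delta\nu}$ times a polynomial in the input length. Exponential hardness for every polynomial factor is a common assumption in cryptography.

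\begin{theorem}\label{thm:smooth}
Assume the lattice hypothesis. Then the following hold for $m^{-20}$-smoothed instances with $d=2$ and $\vc=(0,-1)^\top$.
\begin{enumerate}
\item No algorithm finds an $o(\log m/\log\log m)$-approximation in time $m^{O(1)}$.
\item For fixed $a\in[0,1)$, no algorithm finds an $O(\log^a m)$-approximation in time $m^{o(\log^{1-a}m/(\log\log m)^2)}$.
\end{enumerate}
\end{theorem}

Neither theorem uses redundant inequalities. Both also hold for algorithms that only have to approach the optimum with inverse-polynomial accuracy (Remark~\ref{rem:inexact}).

\paragraph*{Nearly matching algorithms.}
The exponents and ratios above are optimal up to the doubly logarithmic factors. This part is routine: it combines the convergence argument of \cite{DHL15,DKS22} with the exhaustive search used in \cite{BNS25}. Statements marked with $\ast$ are proved in Appendix~\ref{app}.

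\begin{theorem}[$\ast$]\label{thm:upper}
Fix $d$. On integral instances of size $N$, a $\rho$-approximation can be found, for any $\rho\ge1$, in time $m^{O(\log N/\rho)}$ times a polynomial in the input length. On $\sigma$-smoothed instances with $m^{-O(1)}\le\sigma\le1$, the same holds with $m$ in place of $N$, with probability $1-O(1/m)$.
\end{theorem}

Thus the problem is not strongly NP-hard in fixed dimension, and yet it has no pseudo-polynomial algorithm.

\begin{corollary}[$\ast$]\label{cor:intermediate}
Assume ETH and fix $d\ge2$. With $A$ and $\vb$ written in unary, \textsc{Monotone Circuit Distance} in dimension $d$ lies in NP, but is neither in P nor NP-hard.
\end{corollary}

\paragraph*{Organization.}
Section~\ref{sec:overview} states our two reductions, derives the main theorems from them, and explains the geometric idea that they share. Section~\ref{sec:formal} contains the construction and its analysis.

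\section{Overview of the proof}\label{sec:overview}

We first fix the terminology.

\begin{definition}
Let $P=\{\vx\in\mathbb{R}^d\colon A\vx\le\vb\}$ be a polytope. A \emph{circuit} is a non-zero vector orthogonal to $d-1$ linearly independent rows of $A$. A \emph{step} along a circuit $\vg$ leads from $\vx\in P$ to $\vx+\lambda\vg$, where $\lambda>0$ is the largest value for which this point lies in $P$. A \emph{monotone circuit walk} is a sequence of steps with $\vc^\top\vg>0$. We write $\dist$ for the least number of steps of such a walk from $\vs$ to a $\vc$-maximal point.
\end{definition}

For an irredundant description of a polygon, the circuits are just the edge directions.

Both reductions are governed by an integer $G$, the number of steps within which a walk cannot cheat. Throughout, $G$ is larger than a suitable absolute constant, and
\[
n:=G^{8G}.
\]
In the reductions, the constants in $O(\cdot)$ are absolute and $o(1)$ refers to $G\to\infty$.

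Call a CNF formula \emph{sparse} if each clause has at most three literals and each variable occurs in at most three clauses. By the sparsification lemma \cite{IPZ01} and the usual splitting of variables \cite{Tov84}, ETH implies that for some $\delta>0$, satisfiability of sparse formulas with $\nu$ clauses cannot be decided in time $O(2^{\delta\nu})$.

\begin{theorem}\label{thm:red-sat}
There is a constant $C\ge2$ with the following property. Let $k\ge3$ be odd with $Ck\le G$. Given a sparse formula with at most $k\log n$ clauses, one can construct in time $n^{O(1)}$ an integral instance with $d=2$ and size between $n$ and $n^{O(1)}$ such that
\begin{enumerate}
\item if the formula is satisfiable, then $\dist\le Ck$, and
\item if the formula is unsatisfiable, then $\dist>G$.
\end{enumerate}
\end{theorem}

The second reduction starts from an average-case problem. Its real inputs are read digit by digit.

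\begin{mdframed}
\textsc{Random $k$-Sum}

\noindent\textbf{Input:} $k$ lists, each of $n$ independent uniformly random numbers in $[-1,1]$.

\noindent\textbf{Task:} Select one number from each list so that the sum has absolute value at most $n^{-k/8}$.
\end{mdframed}

\begin{theorem}\label{thm:red-sum}
Let $k\ge40$ be divisible by four, and let $\rho\ge1$ satisfy $2k\rho\le G$. Put $m=kn+4G+k/2+4$. If a $\rho$-approximation can be found in time $T$ on $m^{-20}$-smoothed instances with $m$ rows and $d=2$, then \textsc{Random $k$-Sum} can be solved with probability at least $1/3$ in time $T\cdot n^{O(1)}$.
\end{theorem}

The link to lattices is due to Brakerski, Stephens-Davidowitz, and Vaikuntanathan \cite{BSV21}. Since we need a version for lists of real numbers, we include an adaptation of their argument.

\begin{lemma}[$\ast$]\label{lem:lattice}
Let $40\le k\le G$ and $\nu\le\frac{k\log n}{200\log k}\le2\nu$. If \textsc{Random $k$-Sum} can be solved with probability at least $1/3$ in time $T$, then SIVP in dimension $\nu$ can be approximated within $\nu^6$ in randomized time $T\cdot n^{O(1)}$ times a polynomial in the input length.
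\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:small} and~\ref{thm:smooth}, assuming the three statements above]
Put $L=\log n=8G\log G$, so that $G=\Theta(L/\log L)$. In the two reductions we have $\log N=\Theta(L)$ and $\log m=\Theta(L)$, respectively. Suppose that one of the excluded algorithms exists, and let $\rho$ be its ratio. We take $k$ odd for Theorem~\ref{thm:small} and divisible by four for Theorem~\ref{thm:smooth}. For part (i), let $k$ be a large constant. For part (ii), let $k$ be the largest admissible integer below $\delta G/L^a$, where $\delta>0$ is a small constant; then $k=\Theta(L^{1-a}/\log L)$ and $\log k=\Theta(\log L)$. In all cases $Ck\rho\le G$ once $G$ is large.

Given a sparse formula with $\nu$ clauses, choose the least $G$ with $kL\ge\nu$. Then $kL=O(\nu)$. On the instance of Theorem~\ref{thm:red-sat}, the algorithm returns a walk with at most $G$ steps exactly if the formula is satisfiable. In part (i) the total time is $2^{O(L)}=2^{O(\nu/k)}$, with an implied constant independent of $k$. In part (ii) it is $2^{o(kL)}=2^{o(\nu)}$. Both contradict ETH.

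Given a lattice of large dimension $\nu$, choose the least $G$ with $kL/(200\log k)\ge\nu$. This quantity is then at most $2\nu$, so Theorem~\ref{thm:red-sum} and Lemma~\ref{lem:lattice} apply. They approximate SIVP in time $2^{O(L)}=2^{O(\nu\log k/k)}$ in part (i), and in time $2^{o(kL/\log k)}=2^{o(\nu)}$ in part (ii). Both contradict the lattice hypothesis.
\end{proof}

\subsection{Overview of the reductions}

We take two devices from \cite{BNS25}. Directions are supplied by edges that no monotone walk visits, and the optimum is shielded by nested levels whose slopes differ so much that a walk can only pass them one at a time. Two obstacles remain.

First, the walks in \cite{BNS25} cross between parallel edges, and each crossing adds a number to the current position. Sums of small numbers take only polynomially many values. We instead let the walk cross a wedge, where each crossing \emph{multiplies} the distance to the apex by a factor that depends on the direction. After $k$ crossings, the position carries about $k\log n$ bits.

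Second, the polygon cannot read these bits directly. If its coefficients are $n^{O(1)}$, then the two edges at the optimum have length $n^{-O(1)}$, and any walk that hits one of them finishes with one more step. So the target only tests the leading $O(\log n)$ bits of the position.

Our main new ingredient is a magnifier, shown in Figure~\ref{fig:window}. We end each of $r$ consecutive levels with a short edge, a \emph{window}, that is almost parallel to the long edge above it. A walk can hop from one window to the next. It leaves at a large angle and arrives at a very small one, so each hop magnifies its deviation from the intended path by a factor of at least $n$. Only a walk that passes through all windows can skip the remaining levels. Every window has length $n^{-O(1)}$, but together they test the position to precision $n^{-r}$.

For small coefficients, we align the intended path with a fixed point of the magnification. The polygon then tests whether a product of $k$ small fractions is exactly one. Noise destroys such identities and moves the accepted interval, but it does not make that interval much wider. A short walk must then pick $k$ noisy directions whose combined effect is extremely close to a prescribed value, which is a \textsc{Random $k$-Sum} problem.

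\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95,font=\small]
\fill[red!15] (6,2.4)--(6.14,2.68)--(1,0.11)--(2.4,0.6)--cycle;
\draw[thick] (6.8,4.18)--(6.5,3.4)--(6,2.4)--(2.4,0.6)--(1,0.11)--(-0.5,-0.01);
\draw[line width=2pt,blue] (6.5,3.4)--(6,2.4);
\draw[line width=2pt,blue] (2.4,0.6)--(1,0.11);
\draw[red,thick,-stealth] (6.08,2.56)--(1.6,0.32);
\node[right] at (6.7,3.8) {$E_j$};
\node[right] at (6.3,2.8) {$F_j$};
\node[below right] at (4.1,1.5) {$E_{j+1}$};
\node[below] at (1.9,0.3) {$F_{j+1}$};
\node[below] at (0.2,0) {$E_{j+2}$};
\end{tikzpicture}
\caption{Steps parallel to $E_{j+1}$ map a tiny part of the window $F_j$ onto the whole window $F_{j+1}$. The drawing is not to scale.}
\label{fig:window}
\end{figure}

\section{Formal construction and proofs}\label{sec:formal}

Let $k,r\ge1$ be integers with $k+r+2\le G$, and put
\[
q:=G^2,\qquad \ell:=2G,\qquad \eps:=1/n=q^{-2\ell}.
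\]
We use coordinates $(x,y)$ and the cost vector $\vc=(0,-1)^\top$, so monotone walks descend. The \emph{length} of a segment is always measured horizontally, and the \emph{height} of a point above a line is measured vertically.

\subsection{The polygon}

The lower boundary of our polygon, its \emph{floor}, is the graph of an even, convex, piecewise linear function $f$ on $[-w_0,w_0]$. Its lowest point is $\vt=(0,0)^\top$. Set
\[
w_j:=q^{1-j}\quad(1\le j\le r+1),\qquad w_j:=\kappa q^{1-j}\quad(r+2\le j\le\ell),\qquad w_{\ell+1}:=0,
\]
where $\kappa<1$ and $w_0>1$ are chosen below. For $0\le j\le\ell$, \emph{level} $j$ is the part of the floor with $w_{j+1}\le|x|\le w_j$. We describe the right half.
\begin{itemize}
\item For $j=0$ and for $j>r$, level $j$ is a single edge $E_j$ of slope $\alpha_j:=q^{-j}$.
\item For $1\le j\le r$, level $j$ consists of an edge $F_j$ of slope $\beta_j:=(1-\eps)\alpha_j$ over $[w_{j+1},(1+\eps)w_{j+1}]$, and an edge $E_j$ of slope $\alpha_j:=q^{-j}$ over the rest.
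\end{itemize}
We also let $F_0$ be the lowest segment of $E_0$ of length $\eps$, and put $\beta_0:=\alpha_0$. The segments $F_0,\dots,F_r$ are the \emph{windows}. Each has an affine \emph{coordinate} $z$, which is $0$ at its lower endpoint and $1$ at its upper endpoint.

Let $H_j$ be the height of the upper endpoint of $F_j$ above the line of $E_{j+1}$. For $j\ge1$, let $h_j$ be the height of the lower endpoint of $F_j$ above the line of $E_j$. Let $D$ be the height of $\vt$ above the line of $E_{r+1}$. Define
\begin{equation}\label{eq:z}
K_j:=\frac{H_j}{h_{j+1}},\qquad z_r:=\frac{D}{H_r},\qquad z_j:=\frac{1-z_{j+1}}{K_j}\qquad(0\le j<r).
\end{equation}
The $K_j$ will be the magnification factors, and the $z_j$ the coordinates of the intended path. We have $h_j=\eps^2\alpha_jw_{j+1}$ and
\begin{equation}\label{eq:H}
H_j=(\beta_j-\alpha_{j+1})\eps w_{j+1}=\Theta(q\eps\alpha_{j+1}w_{j+1}).
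\end{equation}
Hence $K_0=q(q-1)n$ and $K_1=\dots=K_{r-1}=K$, where $K:=K_0-q^2$. Moreover,
\[
D=\sum_{j=r+2}^{\ell}(\alpha_{r+1}-\alpha_j)(w_j-w_{j+1})=\Theta(\kappa\alpha_{r+1}w_{r+1}/q)
\]
is proportional to $\kappa$. We choose $\kappa$ so that $z_r=1/(K+1)$, which gives $\kappa=\Theta(\eps^2)$. This value of $z_r$ is the fixed point of $z\mapsto(1-z)/K$. Therefore $z_1=\dots=z_r$ and $z_0=K/((K+1)K_0)\le\eps$. Finally, we set $w_0:=2^k(1+\eps z_0)$.

Every edge of the floor has length at least $2\eps^3$ and absolute slope at least $\eps$, and any two slopes differ by at least $\eps^2$. The numbers $\kappa$ and $w_0$ have numerators and denominators $n^{O(1)}$; for $w_0$, this is why we used the fixed point. All other lengths and slopes have a common denominator $n^{O(1)}$. So every line of the floor has an equation with integer coefficients $n^{O(1)}$.

Let $\Gamma$ be a non-empty finite set of numbers $\gamma$ with $\bigl||\gamma|-1/3\bigr|\le\eps^2$, and define
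\[
P(\Gamma):=\{(x,y)^\top\colon |x|\le w_0,\ \ y\ge f(x),\ \ y\le w_0(3+\gamma^2)+\gamma x\ \text{ for all }\gamma\in\Gamma\}.
\]
We call the two vertical edges the \emph{walls} and the upper boundary the \emph{roof}. The roof line of slope $\gamma$ touches the parabola $y=3w_0-x^2/(4w_0)$ at $x=-2\gamma w_0$. There it lies below the roof line of any other slope $\gamma'$ by $w_0(\gamma-\gamma')^2$. Since $f\le w_0$, the description of $P(\Gamma)$ by its $|\Gamma|+2(\ell+r+2)$ lines is irredundant.

To treat exact and perturbed polygons together, we analyze a slightly larger class.

\begin{definition}\label{def:funnel}
Let $0\le\eta\le\eps^2$. An \emph{$\eta$-funnel} is an irredundantly described polygon bounded by a floor with the same sequence of edges as above, two walls, and a roof, such that:
\begin{enumerate}
\item the length and slope of each floor edge, and the difference of the slopes of any two floor edges, agree with those of $f$ up to a factor in $[1-\eta,1+\eta]$;
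\item each wall is vertical or has absolute slope at least $2$;
\item each roof slope $\gamma$ satisfies $\bigl||\gamma|-1/3\bigr|\le\eps^2$.
\end{enumerate}
\end{definition}

We translate a funnel so that its lowest vertex $\vt$ is the origin. Superscripts $+$ and $-$ indicate the right and left side, and are omitted when we stay on one side. The window $F_0^\pm$ is again the lowest segment of $E_0^\pm$ of length $\eps$. The starting vertex $\vs$ is the upper endpoint of $E_0^+$.

The symbols $\alpha_j$ and $w_j$ keep their values, and $\alpha_j^\pm$ denotes the actual absolute slope of $E_j^\pm$. In contrast, $H_j,h_j,D,K_j,z_j$ now refer to the actual polygon, on the side under consideration. The heights are sums of products of a slope difference and a length, so they change only by factors $1+O(\eta)$. In particular, \eqref{eq:H} remains valid as an estimate, and $n\le K_j\le n^2$.

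The \emph{multiplier} of a roof edge $e$ of slope $\pm\gamma$, where $\gamma>0$, is
\begin{equation}\label{eq:mu}
\mu(e):=2\,\frac{\alpha_0^\pm-\gamma}{\alpha_0^\mp+\gamma}=1+O(\eps^2).
\end{equation}
The next theorem is all that the reductions need to know about walks.

\begin{theorem}\label{thm:funnel}
For every $\eta$-funnel $P$ there is a number $\tau=1+O(\eta)$, efficiently computable from the floor alone, with the following properties.
\begin{enumerate}
\item Suppose that $e_1,\dots,e_k$ are roof edges whose slopes alternate in sign, starting with a positive one, and that $|\prod_i\mu(e_i)-\tau|\le\eps^{2r+5}$. Then $\dist\le k+r+2$.
\item Suppose that a monotone circuit walk from $\vs$ reaches $E_\ell^+\cup E_\ell^-$ in at most $G$ steps. Then its first $k$ steps are parallel to roof edges $e_1,\dots,e_k$ with $|\prod_i\mu(e_i)-\tau|\le\eps^r$.
\end{enumerate}
\end{theorem}

\subsection{Walks in a funnel}

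Fix an $\eta$-funnel. At a point of a floor edge $e$, a descending direction is feasible only if its slope has the same sign as that of $e$ and is no larger in absolute value. So a step from the floor is parallel either to a floor edge on the same side, at or below the current point, or to a roof edge. The latter kind, a \emph{roof step}, is possible only on level $0$. If the line of a step meets an edge transversally below the starting point, then the step ends there.

The lines of $E_j^+$ and $E_j^-$ pass below $\vt$ at distances that are $O(\alpha_jw_{j+1})$ and agree up to a factor $1+O(\eta)$. Hence they meet at a point with $x$-coordinate $o_j=O(\eta w_{j+1})$. The \emph{radius} of a point on one of the two rays that rise from this intersection is $|x-o_j|$. The upper endpoints of $E_j^\pm$ have radius $(1+O(\eta))w_j$. The lower endpoints have radius $(1+O(\eps))w_{j+1}$, and for $j=0$ even $1+O(\eta)$.

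Let $0<\gamma<\alpha_j^\pm$. A line of slope $\pm\gamma$ that meets the ray of $E_j^\pm$ at radius $R$ meets the opposite ray at the radius $R'$ given by $\alpha_j^\pm R-\alpha_j^\mp R'=\gamma(R+R')$, that is,
\begin{equation}\label{eq:cross}
R'=\frac{\alpha_j^\pm-\gamma}{\alpha_j^\mp+\gamma}\,R.
\end{equation}
Call a direction \emph{$j$-flat} if it is parallel to a floor edge of a level with index larger than $j$. Then $0.99q^{-\ell}\le\gamma/\alpha_j\le2/q$. As $\eta\le q^{-4\ell}$, this gives
\begin{equation}\label{eq:flat}
1-O(1/q)\le R'/R\le1-q^{-\ell}.
\end{equation}
In particular, a $j$-flat step from a point of $E_j^\pm$ of radius at least $\frac32w_{j+1}$ ends on $E_j^\mp$. Since $q=G^2$, any $G$ such steps together change the radius by a factor $1-O(1/G)$.

For $1\le j\le\ell$, a \emph{high point} of level $j$ is a point of $E_j^\pm$ of radius at least $4w_{j+1}$. As $w_j\ge qw_{j+1}$, every point of $E_j^\pm$ with $|x|\ge w_j/3$ is high. We will see that any deviation from the intended path leads to a high point, and that a walk cannot recover from there.

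\begin{observation}\label{obs:over}
Let $1\le j\le r$. A line parallel to $E_j$ or $F_j$ that passes above the upper endpoint of $E_{j+1}$ at a distance between $0$ and $\alpha_jw_{j+1}/4$ meets $E_{j+1}$ in a high point.
\end{observation}
\begin{proof}
The slopes of the line and of $E_{j+1}$ differ by at least $\alpha_j/2$. So they meet within horizontal distance $w_{j+1}/2$ of that endpoint.
\end{proof}

We now examine the three kinds of position that can occur. Let $R_\vs$ be the radius of $\vs$. Then $R_\vs=(1+O(\eta))w_0=2^k(1+O(\eps^2))$.

\begin{lemma}\label{lem:top}
Consider a monotone circuit walk from $\vs$ with at most $G$ steps. It stays on $E_0^+\cup E_0^-$ at radius at least $3/2$ until it makes a step along one of these edges or makes its $k$-th roof step. That step ends in a high point of level $1$ or in the interior of $F_0^\pm$. In the second case, the walk so far consists of exactly $k$ steps, parallel to roof edges $e_1,\dots,e_k$, and it ends at radius $2^{-k}R_\vs\prod_i\mu(e_i)$.
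\end{lemma}
\begin{proof}
A step along $E_0^\pm$ ends at the upper endpoint of $E_1^\pm$, which is high. Every other step is $0$-flat or a roof step. By \eqref{eq:mu} and \eqref{eq:cross}, a step parallel to a roof edge $e$ multiplies the radius by $\mu(e)/2$. After $i<k$ roof steps and some flat steps, the radius is therefore $2^{k-i}(1+O(1/G))\ge3/2$, and the walk is still on $E_0^\pm$.

The line of the $k$-th roof step meets the opposite ray at a radius $R'$ with $0.99\le R'\le1+O(G\eps^2)$. This is strictly below the upper endpoint of the window on that side. If a flat step was used, then \eqref{eq:flat} gives $R'\le1-q^{-\ell}/2$, which is also below the lower endpoint $\vv$ of the window. So either the step ends as described in the second case, or its line passes below $\vv$ at a distance between $0$ and $0.02$. Towards the middle of the polygon, the line rises with slope about $1/3$ while $E_1$ falls. In the latter situation it therefore meets $E_1$ within horizontal distance $0.1$ of $\vv$, in a high point.
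\end{proof}

\begin{lemma}\label{lem:high}
Consider a monotone circuit walk with at most $G$ steps from a high point of level $j<\ell$. While it uses $j$-flat directions, it stays on $E_j^+\cup E_j^-$ at radius at least $3w_{j+1}$. Its first other step ends in a high point of level $j+1$ or, if $j\le r$, in the upper endpoint of $F_j^\pm$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:flat}. A step along $E_j$ ends at the upper endpoint of $F_j$ if $j\le r$, and at the upper endpoint of $E_{j+1}$ otherwise. The only remaining direction is that of $F_j$, for $j\le r$. Every point of $E_j$ has height $O(\eps\alpha_jw_j)=O(q\eps\alpha_jw_{j+1})$ above the line of $F_j$, so Observation~\ref{obs:over} applies.
\end{proof}

\begin{lemma}\label{lem:window}
Let $0\le j\le r$, and consider a monotone step from a point $\vp\in F_j$ with coordinate $z\in(0,1]$. If $j=r$, assume that $z=1$.
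\begin{enumerate}
\item If $j<r$, $z<1/K_j$, and the step is parallel to $E_{j+1}$, then it ends at the point of $F_{j+1}$ with coordinate $1-K_jz$.
\item In all other cases it ends in a high point of one of the levels $1,\dots,r+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $\vp$ has height $zH_j=O(q\eps\alpha_{j+1}w_{j+1})$ above the line of $E_{j+1}$. We go through the possible directions.

\emph{Along $F_j$.} The step ends at the upper endpoint of $E_{j+1}$, which is high.

\emph{A roof step.} Then $j=0$. The line passes above the upper endpoint of $E_1$ at distance $O(\eps)$ and is steeper than $E_1$ by at least $1/4$. It meets $E_1$ within horizontal distance $O(\eps)$ of that endpoint.

\emph{Parallel to $E_{j+1}$, with $j<r$.} The point of $F_{j+1}$ with coordinate $z'$ has height $(1-z')h_{j+1}$ above the line of $E_{j+1}$. This proves (i). If $z\ge1/K_j$, the line passes above the upper endpoint of $E_{j+2}$ at distance $zH_j-h_{j+1}=O(q^2\eps\alpha_{j+1}w_{j+2})$, and Observation~\ref{obs:over} applies.

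\emph{Parallel to $E_{r+1}$, with $j=r$ and $z=1$.} The line meets the opposite ray of level $r+1$ at radius $H_r/(\alpha_{r+1}^++\alpha_{r+1}^-)=\Theta(q\eps w_{r+1})$. This lies between $4w_{r+2}=O(\eps^2w_{r+1})$ and $w_{r+1}/2$, so the step ends in a high point.

\emph{Parallel to $F_{j+1}$, with $j<r$.} The height of $\vp$ above the line of $F_{j+1}$ is $zH_j+O(\eps\alpha_{j+1}w_{j+1})=O(q^2\eps\alpha_{j+1}w_{j+2})$. Again Observation~\ref{obs:over} applies.

\emph{A $(j+1)$-flat direction.} The line meets the ray of $E_{j+1}$ on the side of $\vp$ at radius $(1+O(q\eps))w_{j+1}$. By \eqref{eq:flat} and $\eps=q^{-2\ell}$, it meets the opposite ray at a radius between $w_{j+1}/2$ and $(1-q^{-\ell}/2)w_{j+1}$. This is a high point of level $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:funnel}]
Work on the side reached from $\vs$ by $k$ crossings. Define $\tau$ so that the point of $F_0$ with coordinate $z_0$ has radius $2^{-k}R_\vs\tau$. For $\eta=0$, our choice of $w_0$ gives $\tau=1$. In general, $z_r$ and the $K_j$ change by factors $1+O(\eta)$. The recursion \eqref{eq:z} divides errors by $K_j\ge n$, so $z_0$ changes by $O(\eta)$. Hence $\tau=1+O(\eta)$.

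Given roof edges $e_1,\dots,e_k$, the point of radius $2^{-k}R_\vs\prod_i\mu(e_i)$ on the line of $F_0$ has the coordinate $z_0'$ determined by
\begin{equation}\label{eq:dev}
\eps(z_0'-z_0)=2^{-k}R_\vs\Bigl(\prod_i\mu(e_i)-\tau\Bigr).
\end{equation}
Define $z'_{j+1}:=1-K_jz'_j$. By \eqref{eq:z}, we have $|z'_r-z_r|=K_0\cdots K_{r-1}|z'_0-z_0|$, and thus
\begin{equation}\label{eq:magnify}
\eps^{-r}|z'_0-z_0|\le|z'_r-z_r|\le\eps^{-2r}|z'_0-z_0|.
\end{equation}

(i) Equations \eqref{eq:dev} and \eqref{eq:magnify} give $|z'_r-z_r|\le2\eps^4$. Since $z_r=\Theta(\eps/q^2)$, we get $z'_r\in(0,1)$. Going backwards, $0<z'_j<1/K_j$ for all $j<r$. So the steps parallel to $e_1,\dots,e_k$ lead into $F_0$, and by Lemma~\ref{lem:window}(i), another $r$ steps lead to the point of $F_r$ with coordinate $z'_r$. From there we move parallel to $E_{r+1}$. The line of this step passes $\vt$ at vertical distance $H_r|z'_r-z_r|\le\eps^4\alpha_{r+1}$. Both edges $E_\ell^\pm$ have length at least $\eps^3$, and their slopes differ from that of the line by at least $\alpha_{r+1}/2$. So the step ends on one of them: on the near one if the line passes below $\vt$, and on the far one otherwise. At most one more step reaches $\vt$.

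(ii) Until the walk first visits the interior of $F_r^\pm$, all its steps are described by Lemmas~\ref{lem:top}, \ref{lem:high}, and~\ref{lem:window}. If there is no such visit, then it enters each of the levels $r+2,\dots,\ell$ by a separate step. This is impossible, as $\ell-r-1>G$.

So consider the first such visit and trace the walk backwards. By the three lemmas, the interior of $F_{j+1}$ is entered only from the interior of $F_j$ on the same side, as in Lemma~\ref{lem:window}(i). The interior of $F_0$ is entered only as in Lemma~\ref{lem:top}. Hence the walk starts with $k$ roof steps, and then visits the windows at the coordinates $z'_0,\dots,z'_r$ defined above. Since $|z'_r-z_r|\le1$, equations \eqref{eq:dev} and \eqref{eq:magnify} give $|\prod_i\mu(e_i)-\tau|\le2\eps^{r+1}\le\eps^r$.
\end{proof}

\subsection{Small coefficients}

We encode a formula as a product of fractions. Grouping the clauses \cite{CHKX06} and expressing constraints by primes \cite{FK93} are standard techniques. The additional requirement here is that all fractions must be very close to one.

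\begin{lemma}\label{lem:product}
There is an integer $C_0\ge1$ with the following property. Let $3\le k\le G$ be odd. Given a sparse formula with at most $k\log n$ clauses, one can compute in time $n^{O(1)}$ a non-empty set $\mathcal U\subseteq[1-\eps^2,1+\eps^2]$ of fractions with denominators at most $n^{C_0}$ such that the formula is satisfiable if and only if some $k$ elements of $\mathcal U$, not necessarily distinct, have product one.
\end{lemma}
\begin{proof}
Split the clauses into $k$ groups of at most $\lceil\log n\rceil$ clauses each, and let $V_j$ be the set of variables of group $j$. For each pair $i<j$ and each truth assignment $\psi$ of $V_i\cap V_j$, choose a separate prime $\pi_{ij}(\psi)$. If the intersection is empty, there is exactly one assignment. We treat the pairs in order of increasing $|V_i\cap V_j|$ and always take the smallest unused prime. Then $\pi_{ij}(\psi)$ is among the first $k^22^{|V_i\cap V_j|}$ primes, and so is at most the square of this number.

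For each assignment $\psi$ of $V_j$ that satisfies group $j$, let
\[
p(j,\psi):=\prod_{i>j}\pi_{ji}(\psi)\Big/\prod_{i<j}\pi_{ij}(\psi),
\]
where $\psi$ is restricted to the relevant intersections. By sparsity, $\sum_{i\ne j}|V_i\cap V_j|\le2|V_j|\le6\lceil\log n\rceil$. Also $k^{4k}\le n$. So $p(j,\psi)$ has numerator and denominator $n^{O(1)}$.

Let $\mathcal U$ consist of all numbers $p(j,\psi)\theta^2$ in $[1-\eps^2,1+\eps^2]$, where $\theta$ ranges over the positive fractions with numerator and denominator at most $n^{C_1}$, for a large constant $C_1$. This set can be listed in time $n^{O(1)}$.

Suppose that $k$ of these numbers have product one, and that $k_j$ of them come from group $j$. Then every prime occurs in an even number of the corresponding factors $p(j,\psi)$. The primes of the pair $i<j$ occur $k_i+k_j$ times in total, so all $k_j$ have the same parity. Their sum $k$ is odd. Hence they are all odd, and therefore all equal to one. The two primes of each pair must now coincide. So the $k$ partial assignments agree, and the formula is satisfiable.

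Conversely, a satisfying assignment yields numbers $p_j=p(j,\psi)$ with $p_1\cdots p_k=1$. Let $y_j$ be $\sqrt{p_1\cdots p_j}$ rounded to $\lceil3\log n\rceil$ significant binary digits, so that $y_0=y_k=1$. Put $\theta_j:=y_{j-1}/y_j$. The numbers $p_j\theta_j^2$ are $1+O(\eps^3)$ and have product one. Each $\theta_j$ is a power of two times a quotient of two integers that are at most $2n^3$, and it lies between $n^{-O(1)}$ and $n^{O(1)}$. So its numerator and denominator are $n^{O(1)}$, and $p_j\theta_j^2\in\mathcal U$ if $C_1$ is large enough.

Finally, if $\mathcal U$ is empty, then the formula is unsatisfiable and we output $\{1+\eps^2\}$ instead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red-sat}]
Take $\mathcal U$ from Lemma~\ref{lem:product}. Put $r:=C_0k+1$ and $C:=C_0+2$, so that $k+r+2\le Ck\le G$. Let $\Gamma:=\{\pm\frac{2-u}{2+u}\colon u\in\mathcal U\}$ and $P:=P(\Gamma)$. This is a $0$-funnel, so $\tau=1$. By \eqref{eq:mu}, the two roof edges belonging to $u$ have multiplier $u$. Clearing denominators in each inequality separately gives an instance of size $n^{O(1)}$. The size is at least $n$ because of the slope $\beta_1$.

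If the formula is satisfiable, then Theorem~\ref{thm:funnel}(i) gives $\dist\le Ck$. Otherwise, every product of $k$ multipliers differs from one. Its denominator is at most $n^{C_0k}$, so it differs from one by at least $n^{-C_0k}>\eps^r$. Now Theorem~\ref{thm:funnel}(ii) gives $\dist>G$.
\end{proof}

\subsection{Perturbed coefficients}

An algorithm for smoothed instances must also succeed against an adversary who chooses at random. We describe such an adversary, and then show that the input of \textsc{Random $k$-Sum} can be hidden in the perturbed polygon with almost no change to its distribution.

\begin{proof}[Proof of Theorem~\ref{thm:red-sum}]
Put $r:=k/4$, so that $k+r+2\le2k\le G$. For $1\le j\le k$, let
\[
\lambda_j:=2k\Bigl(k2^j-\sum_{i=1}^k2^i\Bigr),\qquad I_j:=[\eps^4(\lambda_j-1),\,\eps^4(\lambda_j+1)]\subseteq[-\eps^3,\eps^3].
\]
A sum of $k$ of the numbers $\lambda_j$, with repetitions allowed, is a multiple of $2k$. It vanishes exactly if each index is used once, because $2+4+\dots+2^k$ has only one representation as a sum of $k$ powers of two.

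\smallskip\noindent\textbf{Step 1: The adversary.}
For $1\le j\le k$ and $1\le i\le n$, choose $v_{ji}\in I_j$ independently and uniformly. Write $\gamma(v):=(2-e^v)/(2+e^v)$, and let $\Gamma$ consist of the slopes $(-1)^{j+1}\gamma(v_{ji})$. The polygon $P(\Gamma)$ has $m$ edges. Normalize its inequalities so that the coefficient of $y$, or that of $x$ for the walls, is $\pm1$. Then each row has norm at most $5w_0\le n$. The adversary submits these rows divided by $n$, and names $E_0^+$ and the right wall as the starting rows.

We claim that with probability $1-o(1)$, the smoothed instance is an $\eps^8$-funnel. Undo the division by $n$. The noise then has standard deviation $nm^{-20}\le\eps^{19}$. With probability $1-o(1)$, all its entries are at most $\eps^{18}/2$ in absolute value, and we then call it \emph{small}. In that case, even after rounding, slopes change by $O(\eps^{18})$, and lines move by $O(w_0\eps^{18})$ near the polygon. Floor slopes differ by at least $\eps^2$, so floor vertices move by $O(w_0\eps^{16})=O(\eps^{15})$. Floor edges have length at least $2\eps^3$, so condition (i) of Definition~\ref{def:funnel} holds with $\eta=\eps^8$. Conditions (ii) and (iii) are immediate. Finally, except with probability $kn^2\eps^4=o(1)$, any two of the $v_{ji}$ differ by at least $\eps^8$. Then each unperturbed roof line lies below all others by $\Omega(w_0\eps^{16})$ at its point of tangency, so it still supports an edge after the perturbation. This proves the claim.

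\smallskip\noindent\textbf{Step 2: Hiding the lists.}
Let $u_{ji}\in[-1,1]$ be the $i$-th number of list $j$. The reduction samples the noise first, and gives up unless it is small. The noise determines the perturbed and rounded floor and walls. So it determines $\alpha_0^\pm=1+O(\eps^{18})$ and the number $\tau=1+O(\eps^8)$ of Theorem~\ref{thm:funnel}.

Consider the roof row with index $(j,i)$. If the adversary's value is $v$, then the logarithm of its multiplier after adding the noise, and before rounding this row, is
\[
\phi_{ji}(v)=\ln\Bigl(2\,\frac{\alpha_0^\pm-\tilde\gamma}{\alpha_0^\mp+\tilde\gamma}\Bigr),\qquad\text{where }\tilde\gamma=\frac{\gamma(v)+\xi_1}{1+\xi_2}.
\]
Here $\xi_1,\xi_2$ are, up to sign, two noise entries of this row. The expression is smooth in all its arguments, and it equals $v$ if $\xi_1=\xi_2=0$ and $\alpha_0^\pm=1$. Hence $\phi_{ji}(v)-v$ and $\phi_{ji}'(v)-1$ are $O(\eps^{18})$ for $|v|\le1/10$. The reduction defines $v_{ji}$ by
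\begin{equation}\label{eq:plant}
\phi_{ji}(v_{ji})=\frac{\ln\tau}{k}+\eps^4(\lambda_j+u_{ji}).
\end{equation}
It builds the adversary's instance from these values, adds the sampled noise, rounds, and runs the approximation algorithm.

Given the noise, these $v_{ji}$ are independent. Each has density $(1+O(\eps^{18}))/(2\eps^4)$ on an interval whose endpoints are within $O(\eps^8)$ of those of $I_j$. Its total variation distance from the uniform distribution on $I_j$ is thus $O(\eps^4)$. So the joint distribution of the noise and all $v_{ji}$ is within $O(kn\eps^4)=o(1)$ of that in Step~1. With probability at least $1/2-o(1)$, the instance is therefore an $\eps^8$-funnel and the algorithm returns a $\rho$-approximation.

Rounding a roof row changes the logarithm of its multiplier by $O(n2^{-m})$. This is far below $\eps^{2r+7}/k$, and is absorbed by the estimates that follow. Computing with $m^2$ binary digits determines the rounded instance except with probability $o(1)$, so the construction takes time $n^{O(1)}$.

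\smallskip\noindent\textbf{Step 3: A short walk exists.}
Let $\zeta:=\eps^{2r+2}=n^{-k/2-2}$. Call a selection of one number from each list \emph{good} if its sum has absolute value at most $\zeta$, and let $Z$ count the good selections. The sum of a fixed selection has a symmetric unimodal density on $[-k,k]$. So it is good with some probability $p\ge\zeta/k$, and $\mathbb{E}Z=n^kp\to\infty$. Disjoint selections are independent. Two different selections are both good with probability at most $p\zeta\le kp^2$, as one sees by revealing last a number that occurs only in the second. At most $kn^{2k-1}$ ordered pairs of selections intersect. Therefore
\[
\operatorname{Var}Z\le\mathbb{E}Z+\frac{k^2}{n}(\mathbb{E}Z)^2,
\]
and by Chebyshev's inequality a good selection exists with probability $1-o(1)$.

The slopes of the corresponding roof edges alternate in sign. By \eqref{eq:plant} and $\sum_j\lambda_j=0$, the product of their multipliers is $\tau(1+O(\eps^{2r+6}))$. Theorem~\ref{thm:funnel}(i) now gives $\dist\le2k$.

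\smallskip\noindent\textbf{Step 4: Reading off a solution.}
With probability at least $1/3$, we have thus obtained a walk to $\vt$ with at most $2k\rho\le G$ steps. By Theorem~\ref{thm:funnel}(ii), its first $k$ steps identify $k$ index pairs $(j,i)$, and by \eqref{eq:plant} these satisfy
\[
\Bigl|\sum_{(j,i)}(\lambda_j+u_{ji})\Bigr|\le2\eps^{r-4}\le n^{-k/8}.
\]
The last inequality uses $k\ge40$. In particular $|\sum_{(j,i)}\lambda_j|\le k+1<2k$. So this sum vanishes, and each list is used exactly once. The selected numbers solve \textsc{Random $k$-Sum}.
\end{proof}

\begin{remark}\label{rem:inexact}
Theorems~\ref{thm:small} and~\ref{thm:smooth} remain true if the returned walk, of length at most $\rho\cdot\dist$, only has to reduce the initial optimality gap by a factor $N^5$ or $m^5$, respectively.
\end{remark}
\begin{proof}
In a funnel the initial gap is less than $n$, and every boundary point outside $E_\ell^\pm$ has gap at least $\eps^4$. As $N\ge n$ and $m\ge n$ in the respective reductions, such a walk reaches $E_\ell^+\cup E_\ell^-$. This is all that Theorem~\ref{thm:funnel}(ii) requires.
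\end{proof}

\section{Concluding remarks}

We did not optimize the exponent $20$ in Theorem~\ref{thm:smooth}, and we do not know whether the problem stays hard for noise of constant size. Our smoothed lower bound is also specific to the plane, since perturbing a product of polytopes creates many new circuits.

The doubly logarithmic gap between Theorems~\ref{thm:small} and~\ref{thm:upper} reflects an extremal question. Let $S(N)$ be the largest value of $\dist$ over integral instances of size at most $N$ with $d=2$. The polygons of \cite{BNS25} give $S(N)=\Omega(\log N/\log\log N)$, and greedy augmentation gives $S(N)=O(\log N)$. Exhaustive search takes time $N^{O(S(N))}$, so any better upper bound on $S(N)$ would give a faster exact algorithm. We expect that optimal walks do outperform the greedy guarantee.

\begin{conjecture}
$S(N)=o(\log N)$.
\end{conjecture}

\appendix
\section{Missing proofs}\label{app}

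\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\chi\ge2$ be such that every non-zero slack $b_i-A_i\vv$ at a vertex $\vv$ lies in $[1/\chi,\chi]$. We first construct a monotone circuit walk to an optimum with at most $S:=\lceil d\ln(d\chi^2)\rceil+d$ steps.

Let $B$ be the support of a basic optimal dual solution. Then $|B|\le d$, and $\vc$ is a positive combination of the rows in $B$. The function $\Phi(\vx):=\sum_{i\in B}(b_i-A_i\vx)$ vanishes exactly at the optimal points of $P$, and $\Phi(\vs)\le d\chi$.

Let $\vx\in P$ be non-optimal and $\vv$ an optimal vertex. Consider the cone of all $\vg$ such that each $A_i\vg$ is zero or has the sign of $A_i(\vv-\vx)$. It is pointed, and its extreme rays are circuits. So $\vv-\vx$ is a sum of at most $d$ circuits $\vg$ from this cone. Each of them satisfies $\vx+\vg\in P$ and $A_B\vg\ge0$, and one of them satisfies $\Phi(\vx+\vg)\le(1-1/d)\Phi(\vx)$. The step along this circuit is monotone and decreases $\Phi$ at least as much.

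After at most $S-d$ such steps we have $\Phi(\vx)<1/\chi$. From then on, the smallest face containing $\vx$ has a vertex $\vv$ with $\Phi(\vv)<1/\chi$, and this vertex must be optimal. If we use it in the argument above, the step stays in the face and ends in a proper subface. So at most $d$ further steps are needed. For fixed $d$, all vertices and circuits can be listed in polynomial time. Each step applies an affine map of polynomial encoding length, so the whole walk can be computed in polynomial time.

Now enumerate the $m^{O(S/\rho)}$ monotone circuit walks with at most $S/\rho$ steps. If one of them reaches an optimum, return a shortest one. Otherwise the walk above is a $\rho$-approximation.

It remains to bound $\chi$. Up to sign, every non-zero slack at a vertex is a $(d+1)\times(d+1)$ minor of $(A,\vb)$ divided by a $d\times d$ minor of $A$. For integral instances we may thus take $\chi=(d+1)!\,N^{d+1}$. For smoothed instances, all entries are at most $m$ in absolute value with probability $1-O(1/m)$. The absolute value of a minor is the product of the distances of its rows from the span of the preceding rows. Before rounding, each such distance is below $\sigma m^{-d-2}$ with probability at most $m^{-d-2}$. By a union bound, with probability $1-O(1/m)$ all $O(m^{d+1})$ minors in question are at least $m^{-O(1)}$ in absolute value. Rounding does not affect this, so $\chi=m^{O(1)}$.
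\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:intermediate}]
Clearing denominators row by row gives an integral instance whose size is polynomial in the input length. By the previous proof, a shortest walk is a certificate of polynomial length. By Theorem~\ref{thm:upper}, NP-hardness would give a quasi-polynomial algorithm for satisfiability, contrary to ETH. For $d=2$, Theorem~\ref{thm:red-sat} with a large constant $k$ shows that the problem is not in P, exactly as in the proof of Theorem~\ref{thm:small}(i). For $d>2$ we take a product, as in \cite{BNS25}: replace $P$ by $P\times[0,1]^{d-2}$ and extend $\vs$ and $\vc$ by zeros. The only new circuits are the new coordinate directions, and these are not improving.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
We use the following worst-case to average-case reduction of Gentry, Peikert, and Vaikuntanathan \cite{GPV08}, which sharpens \cite{Ajt96,MR07}. Let $M,\beta,Q$ be polynomially bounded in $\nu$, where $Q\ge\beta\cdot\omega(\sqrt{\nu\log\nu})$ is prime. Suppose that an oracle, given a uniformly random matrix in $\mathbb{Z}_Q^{\nu\times M}$, finds with probability at least $1/2$ a non-zero integer vector of Euclidean norm at most $\beta$ in its kernel modulo $Q$. Then SIVP in dimension $\nu$ can be approximated within $\beta\sqrt{\nu}\,(\log\nu)^{O(1)}$ in randomized polynomial time with this oracle.

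We implement the oracle for $M=\nu^2+\nu$, $\beta=2\nu^5$, and a prime $Q\in[\nu^6,2\nu^6]$. As in \cite{BSV21}, which builds on \cite{BKW03,Wag02}, we eliminate the coordinates block by block. The assumptions imply $k\le\nu$, $\log n\le400\nu$, and $\nu\le\log^2n$. Put $h:=\lceil\log\nu/\log k\rceil$, so that $k^h\le\nu^2$. Split the $\nu$ coordinates into $h$ blocks of size at most $\lceil\nu/h\rceil$. A block of size $t$ then satisfies $Q^t\le2^{14\nu\log k}\le n^{k/8}$.

With probability $1-o(1)$ the last $\nu$ columns of the input are invertible. Multiplying by their inverse brings the input to the form $(B\mid I)$ with $B$ uniform. Form a \emph{pool} of $n(2k^2)^h\le n\nu^6$ vectors $B\vz_i$, where the $\vz_i\in\{0,1\}^{\nu^2}$ are independent and uniform. With probability $1-o(1)$, no $\vz_i$ is zero. By the leftover hash lemma, the pool is within total variation distance $n\nu^6(Q^\nu2^{-\nu^2})^{1/2}=o(1)$ of a list of independent uniform vectors, and we treat it as such.

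We perform one round for each block. A round starts with a pool of $J\ge n$ vectors that are independent and uniform on the current and all later blocks. It produces a new pool of $J/(2k^2)$ vectors, each a sum of $k^2$ old ones. On the current block, their entries are at most $k$ in absolute value modulo $Q$. On the later blocks, they are again independent and uniform.

To describe a round, let $t$ be the size of the current block. By Hoeffding's inequality and a union bound, with probability $1-o(1/h)$ every non-trivial character of $\mathbb{Z}_Q^t$ has average at most $n^{-1/4}$ in absolute value over the pool. By Fourier inversion, the current block of a sum of $k-1$ or of $k$ independently drawn pool vectors then takes each value with probability
\begin{equation}\label{eq:uniform}
Q^{-t}\bigl(1\pm Q^tn^{-(k-1)/4}\bigr)=Q^{-t}(1\pm n^{-4}).
\end{equation}
A \emph{trial} draws $kn$ independent $k$-tuples of pool vectors and sums each tuple. It encodes the current block $(v_1,\dots,v_t)\in\{0,\dots,Q-1\}^t$ of each sum as the number
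\[
u=-U_0+\sum_{i=1}^tv_iQ^{-i}+U_1Q^{-t},
\]
with fresh uniform $U_0\in\{0,1\}$ and $U_1\in[0,1)$. By \eqref{eq:uniform}, these $kn$ numbers are jointly within total variation distance $o(1)$ of an input to \textsc{Random $k$-Sum}. We run the given algorithm on them. If it succeeds, we add up the $k$ selected sums. For each $i$, the number $Q^iu$ is congruent modulo $Q$ to a number in $[v_i,v_i+1)$, and the selected values of $Q^iu$ add up to at most one in absolute value. So each entry of the current block of the result is at most $k$ in absolute value modulo $Q$.

We \emph{keep} the result if it involves a pool member that occurs in no previously kept result, and we stop once $J/(2k^2)$ results are kept. At most half of the pool is ever used in kept results. Condition on the current blocks of all sums in a trial. By \eqref{eq:uniform}, the first member of the tuple selected from the first list is still uniform on the pool, up to a factor $1+o(1)$. So each trial yields a kept result with probability at least $1/7$. The coefficient vectors of the kept results contain a triangular matrix whose diagonal entries lie between $1$ and $k^2<Q$. Hence they are linearly independent modulo $Q$. They were chosen without looking at the later blocks, so the kept results are independent and uniform on those blocks. This completes the round.

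Any vector of the final pool equals $B\vz$, where $\vz\ne\mathbf{0}$ is a sum of $k^{2h}\le\nu^4$ of the $\vz_i$. The entries of a block are at most $k$ after its own round, and this bound grows by a factor $k^2$ in each later round. So $B\vz$ is congruent to an integer vector $\mathbf{e}$ with entries at most $\nu^4$ in absolute value. Then $(\vz,-\mathbf{e})$ is a non-zero kernel vector of norm at most $2\nu^5$. The expected number of trials is $n^{O(1)}$. By Markov's inequality we may stop after $n^{O(1)}$ trials and still succeed with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{CHKX06}\small
\bibitem[Ajt96]{Ajt96} M. Ajtai. Generating hard instances of lattice problems. \emph{STOC}, 1996.
\bibitem[BKW03]{BKW03} A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM} 50, 2003.
\bibitem[BNS25]{BNS25} A. E. Black, C. N\"obel, and R. Steiner. Short circuit walks in fixed dimension. arXiv:2510.01916, 2025.
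\bibitem[BS26]{BS26} A. E. Black and R. Steiner. Finding short paths on simple polytopes. arXiv:2603.05482, 2026.
\bibitem[BSV21]{BSV21} Z. Brakerski, N. Stephens-Davidowitz, and V. Vaikuntanathan. On the hardness of average-case $k$-SUM. \emph{APPROX/RANDOM}, 2021.
\bibitem[BV06]{BV06} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.
\bibitem[CHKX06]{CHKX06} J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem[CS25]{CS25} J. Cardinal and R. Steiner. Inapproximability of shortest paths on perfect matching polytopes. \emph{Math. Program.} 210, 2025.
\bibitem[DHL15]{DHL15} J. A. De Loera, R. Hemmecke, and J. Lee. On augmentation algorithms for linear and integer-linear programming: from Edmonds--Karp to Bland and beyond. \emph{SIAM J. Optim.} 25, 2015.
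\bibitem[DKS22]{DKS22} J. A. De Loera, S. Kafer, and L. Sanit\`a. Pivot rules for circuit-augmentation algorithms in linear optimization. \emph{SIAM J. Optim.} 32, 2022.
\bibitem[FK93]{FK93} M. R. Fellows and N. Koblitz. Fixed-parameter complexity and cryptography. \emph{AAECC}, 1993.
\bibitem[GPV08]{GPV08} C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. \emph{STOC}, 2008.
\bibitem[HLZ25]{HLZ25} S. Huiberts, Y. T. Lee, and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. \emph{TheoretiCS}, 2025.
\bibitem[IPZ01]{IPZ01} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem[MR07]{MR07} D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 2007.
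\bibitem[Nat26]{Nat26} B. Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958, 2026.
\bibitem[ST04]{ST04} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem[Tov84]{Tov84} C. A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Appl. Math.} 8, 1984.
\bibitem[Wag02]{Wag02} D. Wagner. A generalized birthday problem. \emph{CRYPTO}, 2002.
\end{thebibliography}

\end{document}
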